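# STRONG CONVERGENCE WITHOUT VISCOSITY FOR FINITE-RANK NONLINEAR PERTURBATIONS OF A LINEAR MONOTONE OPERATOR IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when strong convergence in the mean ergodic theorem survives nonlinear perturbations of finite rank. Let $K$ be a linear maximal monotone operator, possibly unbounded, on an infinite-dimensional real Hilbert space. We add to $K$ a constant and an arbitrary maximal monotone nonlinearity acting through $m$ bounded linear functionals, and we assume that the sum has a zero. For $m=1$, the Cesàro means of the resulting nonexpansive semigroup converge strongly for all such perturbations if and only if $(I+K)^{-1}$ is a Ritt operator. For every $m\ge2$, they do so if and only if $K$ has closed range. The same criteria govern the iterates of the resolvent. As a consequence, we decide when the viscosity step can be omitted for the corresponding classes of generalized mixed equilibrium problems.

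2020 *Mathematics Subject Classification.* 47H25, 47H05, 47H20, 47J25.

*Key words and phrases.* nonexpansive semigroup, nonlinear ergodic theorem, generalized mixed equilibrium problem, Ritt operator, strong convergence.

## 1. Introduction

In what follows, $H$ is an infinite-dimensional real Hilbert space. A maximal monotone operator $\mathcal A$ on $H$ generates a nonexpansive semigroup $\{S(t):t\ge0\}$ on $\overline{D(\mathcal A)}$, whose common fixed points are the zeros of $\mathcal A$. Two classical approximations to a zero are the Cesàro means

$$\frac1t\int_0^tS(\tau)x\,d\tau,\qquad x\in\overline{D(\mathcal A)},\tag{1.1}$$

and the resolvent iterates

$$T_r^nx,\qquad T_r=(I+r\mathcal A)^{-1},\quad r>0,\quad x\in H.\tag{1.2}$$

Both occur in the study of the generalized mixed equilibrium problem (in short, GMEP). For a closed convex set $C$, it asks for $x\in C$ with

$$F(x,y)+\langle Ax,y-x\rangle+\phi(y,x)-\phi(x,x)\ge0,\quad\forall y\in C,\tag{1.3}$$

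where $F$ is monotone and $\phi$ is skew-symmetric, that is, $\phi(x,x)+\phi(y,y)\ge\phi(x,y)+\phi(y,x)$.

If $\mathcal A$ is linear, then (1.1) and (1.2) converge strongly. In 1976, Baillon and Brezis [3] and Rockafellar [17] proved that they converge weakly whenever $\mathcal A$ has a zero. Strong convergence is known under oddness [1, 8] or compactness [10]. It fails in general, by the examples of Genel and Lindenstrauss [12], Baillon [2], Güler [13] and Hundal [14].

In 2016, Djafari-Rouhani, Farid and Kazmi [11] obtained strong convergence to a common solution of GMEP(1.3) and the fixed point problem for a semigroup. Their scheme follows two resolvent steps and a Cesàro mean by a viscosity step.

Recently, Bauschke and Tung [4, 5] and Bùi, Luo and Wang [9] gave further examples in which iterates or their means converge only weakly. In all the examples cited, the nonlinearity involves infinitely many coordinates. In many applications, however, a linear operator is coupled to a nonlinearity through only a few scalar quantities. For such problems, sufficient conditions for strong convergence were found by Borwein, Sims and Tam [6] for certain feasibility problems of finite dimension or codimension, and by Lasiecka and Seidman [15] for saturating feedback.

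Let $K$ be a densely defined linear maximal monotone operator on $H$. By a *perturbation of $K$ of rank $m$* we mean an operator

$$\mathcal Ax=Kx+q+L^*M(Lx),\tag{1.4}$$

where $q\in H$, the map $L:H\to\mathbb R^m$ is bounded, linear and onto, and $M$ is any maximal monotone operator on $\mathbb R^m$. We call it *solvable* if it has a zero.

If $K$ is bounded, then GMEP(1.3) has this form for the data

$$\phi(y,x)=\langle Kx,y\rangle,\quad F(x,y)=h(Ly)-h(Lx),\quad A\equiv q,\quad C=L^{-1}(C_0),\tag{1.5}$$

where $h:\mathbb R^m\to\mathbb R$ is convex and $C_0\subset\mathbb R^m$ is nonempty, closed and convex.

We say that $K$ satisfies the *Ritt condition* if there are $c,\omega_0>0$ such that, in the complexification of $H$,

$$\|(K+i\omega)z\|\ge c|\omega|\,\|z\|,\qquad\forall z\in D(K),\ -\omega_0\le\omega\le\omega_0.\tag{1.6}$$

Equivalently, $J=(I+K)^{-1}$ is a Ritt operator, that is, $\sup_n n\|J^n-J^{n-1}\|<\infty$ (Lemma 2.3).

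Motivated by the question of when the viscosity step of [11] is really needed, we prove the following classification.

**Theorem 1.1.** *Let $K$ be a densely defined linear maximal monotone operator on $H$ and let $m\ge1$. The following are equivalent:*

(a) *for every solvable perturbation of $K$ of rank $m$, the means (1.1) converge strongly from every starting point;*

(b) *for every such perturbation and every $r>0$, the iterates (1.2) converge strongly from every starting point;*

(c) *either $m=1$ and $K$ satisfies (1.6), or $m\ge2$ and $K$ has closed range.*

The central part is the sufficiency of (1.6), which needs no symmetry, compactness or growth assumption. The necessity proofs use successive quarter turns through almost orthogonal directions, an idea going back to [2, 12, 14]. Here a single nonlinearity in one or two variables produces all the turns, and $K$ is prescribed in advance.

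## 2. Preliminaries

We first fix notation and collect four tools.

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, $\lesssim$ for inequality up to a constant, and $a_j\sim b_j$ if $a_j/b_j\to1$. Put

$$R(\lambda)=(\lambda+K)^{-1},\qquad J=R(1),\qquad Q(z)=\operatorname{Re}\langle Kz,z\rangle.$$

Then $Q^{1/2}$ is a Hilbertian seminorm on $D(K)$, and $Q(\cdot,\cdot)$ denotes the associated symmetric form. Let $P_0$ be the orthogonal projection onto $\ker K=\ker K^*$. It is standard that $sR(s)\to P_0$ as $s\downarrow0$ and $J^n\to P_0$, both strongly. Also, $\operatorname{ran}K$ and $\operatorname{ran}K^*$ are dense in $(\ker K)^\perp$. Hence

$$f_n\text{ bounded},\quad P_0f_n\to0,\quad Kf_n\to0\quad\Longrightarrow\quad f_n\rightharpoonup0.\tag{2.1}$$

**Lemma 2.1** ([3, 17]). *If a maximal monotone operator has a zero, then (1.1) and (1.2) each converge weakly to a zero, and $T_r^nx-T_r^{n-1}x\to0$.*

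**Lemma 2.2.** *The operator (1.4) is maximal monotone. The matrix $D=LJL^*$ is invertible, and $a=Kx+q+L^*\mu$ implies*

$$\mu=D^{-1}L\big(J(a-q)-(I-J)x\big).\tag{2.2}$$

*Proof.* We have $\langle D\mu,\mu\rangle\ge\|JL^*\mu\|^2>0$ for $\mu\ne0$, so $D^{-1}$ exists and is strongly monotone. Applying $LJ$ gives (2.2). For $z\in H$, we can solve $D^{-1}y+\mu=D^{-1}LJ(z-q)$ with $\mu\in My$. Then $x=J(z-q-L^*\mu)$ satisfies $Lx=y$ and $z\in x+\mathcal Ax$. □

The means (1.1) are nonexpansive in $x$, so it suffices to prove their convergence for $x\in D(\mathcal A)$. For such $x$, the orbit $z(t)=S(t)x$ is Lipschitz and $-z'\in\mathcal Az$ almost everywhere [7]. If the perturbation is solvable, (2.2) shows that $\mu(t)$ and $Kz(t)$ are bounded and measurable. Since $K$ is closed, it commutes with the integrals of the orbit used below.

**Lemma 2.3.** *Condition (1.6) holds if and only if $J$ is a Ritt operator. In that case there is a sector $\Sigma=\{\lambda\ne0:|\arg\lambda|<\vartheta_0\}$, with $\pi/2<\vartheta_0<\pi$, such that $R(\lambda)$ exists and $\|R(\lambda)\|\lesssim1/|\lambda|$ for all small $\lambda\in\Sigma$.*

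*Proof.* Assume (1.6) and let $\lambda=a+i\omega$ be small. The operator $\lambda+K$ is bounded below by $c|\omega|/2$ if $|a|\le c|\omega|/2$, and by $a$ if $a>0$. This gives a lower bound of order $|\lambda|$ on a truncated sector $\Sigma$. Invertibility extends from the right half-plane by connectedness.

A contraction $J$ is Ritt exactly when $(\xi-1)(\xi-J)^{-1}$ is bounded for $|\xi|>1$; see [16, Section 2]. With $\lambda=1-1/\xi$, this operator equals $\lambda(I+\xi^{-1}R(\lambda))$. Since $|\lambda|^2<2\operatorname{Re}\lambda$, it is bounded for $\lambda$ away from $0$, and the sector estimate bounds it near $0$. Conversely, its boundedness at $\lambda=\omega^2+i\omega$ gives (1.6). □

**Lemma 2.4** ([16, Sections 4 and 8]). *Let $J$ be a Ritt contraction on a Hilbert space. There is $\rho<1$ such that $\|p(J)\|\lesssim\sup_{\mathcal B}|p|$ for all polynomials $p$, where $\mathcal B$ is the convex hull of $1$ and the disc $|\xi|\le\rho$.*

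On $\mathcal B$ we have $|1-\xi|\lesssim1-|\xi|$. Summation by parts therefore gives, for finitely supported scalar sequences,

$$\sum_{0\le k<l}|a_k|\le al\ \ \text{for all }l\ge1\quad\Longrightarrow\quad\Big\|(I-J)\sum_{k\ge0}a_kJ^k\Big\|\lesssim a.\tag{2.3}$$

## 3. Existence of perturbations without strong convergence

We begin by showing that a chain of approximate orbits is enough.

**Lemma 3.1.** *Let $\mathcal A$ be maximal monotone. Let $z_k:[0,1]\to D(\mathcal A)$ be $C^2$ curves with $z_k,z_k',z_k''$ uniformly bounded, such that $\{z_k(0)\}$ is not a Cauchy sequence. Suppose that*

$$\operatorname{dist}\big(-\nu_kz_k'(t),\mathcal Az_k(t)\big)\le\delta_k\nu_k,\qquad\|z_k(1)-z_{k+1}(0)\|\le\delta_k,$$

*where $\nu_k>0$, $\nu_{k+1}/\nu_k\to0$ and $\sum\delta_k<\infty$. Then for each $r>0$ there is $x\in D(\mathcal A)$ for which neither (1.1) nor (1.2) converges strongly.*

*Proof.* Let $x=z_{k_0}(0)$ and $\eta=2\sum_{k\ge k_0}(\delta_k+r\nu_k)$. By monotonicity, the distance between an orbit and $z_k(\nu_kt)$ grows at rate at most $\delta_k\nu_k$. With $t_k=\sum_{k_0\le i<k}1/\nu_i$, it follows that

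$$\|S(t_k+t/\nu_k)x-z_k(t)\|\le\eta,\qquad0\le t\le1.$$

Since $\nu_kt_k\to0$, we can choose $\tau_k$ with $t_k/\tau_k\to0$ and $\nu_k\tau_k\to0$. The mean at time $\tau_k$ is then within $\eta+o(1)$ of $z_k(0)$.

By Taylor's formula, $z_k(t-r\nu_k)$ lies within $O(r\nu_k\delta_k+r^2\nu_k^2)$ of the set $z_k(t)+r\mathcal Az_k(t)$, which $T_r$ maps to $z_k(t)$. Thus $\lfloor1/(r\nu_k)\rfloor$ iterations carry $z_k(0)$ to within $O(\delta_k+r\nu_k)$ of $z_{k+1}(0)$. A subsequence of $\{T_r^nx\}$ therefore stays within $O(\eta)$ of $\{z_k(0)\}$. For large $k_0$, neither the means nor the iterates are Cauchy. □

**Theorem 3.1.** *Suppose that (1.6) fails. Then there is $b\ne0$ such that the conclusion of Lemma 3.1 holds for $\mathcal A=K+N_C$, where $N_C$ is the normal cone operator of $C=\{x:\langle b,x\rangle\ge0\}$. This is a solvable perturbation of rank one.*

*Proof.* There are $\omega_n\downarrow0$ and complex unit vectors $z_n$ with $(K-i\omega_n)z_n=o(\omega_n)$. The vectors $\tilde z_n=\omega_nR(\omega_n)z_n\in D(K^2)$ satisfy

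$$(1+i)\tilde z_n=z_n+o(1),\qquad K\tilde z_n=O(\omega_n),\qquad(K^2+\omega_n^2)\tilde z_n=o(\omega_n^2).$$

Let $e_n$ be the normalization of the larger of the real and imaginary parts of $\tilde z_n$, and put $f_n=Ke_n/\omega_n$. Then $f_n$ is bounded and $Kf_n=-\omega_ne_n+o(\omega_n)$. For real $a,a'$,

$$0\le\omega_n^{-1}Q(ae_n+a'f_n)=(a^2-a'^2)\langle e_n,f_n\rangle+aa'(\|f_n\|^2-1)+o(1).$$

Hence $\langle e_n,f_n\rangle\to0$ and $\|f_n\|\to1$. By (2.1), both sequences are weakly null.

Put $\varepsilon_j=2^{-j}$, $\beta_1=1$ and $\beta_{j+1}=\varepsilon_j\beta_j$. After passing to a subsequence, the numbers

$$\big|\|f_j\|-1\big|,\qquad|\langle e_j,f_j\rangle|,\qquad\|Kf_j+\omega_je_j\|/\omega_j,\qquad\omega_j/\omega_{j-1}$$

are at most $\beta_{j+1}^2$. We arrange the same bound for the moduli of the inner products of $e_j,f_j$ with $e_i,f_i$, $i<j$. Define

$$b=\sum_i\beta_if_i,\qquad\tilde e_j=\frac{\omega_j}{\beta_j}\sum_{i\le j}\frac{\beta_i}{\omega_i}e_i=e_j+O(\varepsilon_j^2\beta_j).$$

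Then $\langle b,f_j\rangle=\beta_j(1+O(\varepsilon_j^2))$, while $\langle b,e_j\rangle$ and $\langle b,\tilde e_j\rangle$ are $O(\varepsilon_j^2\beta_j)$. Moreover,

$$K\tilde e_j=\frac{\omega_j}{\beta_j}b-\omega_j\varepsilon_jf_{j+1}+O(\omega_j\varepsilon_j^2).\tag{3.1}$$

For large $j$, project $e_j$, $\tilde e_j$ and $f_{j+1}$ onto $b^\perp$ along $f_j$. The resulting vectors are

$$a_j=e_j+O(\varepsilon_j^2)f_j,\qquad c_j=\tilde e_j+O(\varepsilon_j^2)f_j,\qquad d_j=f_{j+1}-(\varepsilon_j+O(\varepsilon_j^2))f_j.$$

For $0\le\tau\le\pi/2$, the arc $z(\tau)=\cos\tau\,f_j+\sin\tau\,a_j$ lies in $C$, and

$$Kz=-\omega_j\big(z'+O(\varepsilon_j)\big)\in\mathcal Az.$$

The arc $z(\tau)=\cos\tau\,c_j+\sin\tau\,d_j$ lies in $b^\perp$, where $N_C=-\mathbb R_+b$. By (3.1),

$$Kc_j=\frac{\omega_j}{\beta_j}b-\omega_j\varepsilon_jd_j+O(\omega_j\varepsilon_j^2),\qquad Kd_j=\omega_j\varepsilon_jc_j+O(\omega_j\varepsilon_j^2).$$

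On this second arc we thus have

$$Kz-\frac{\omega_j\cos\tau}{\beta_j}\,b=-\omega_j\varepsilon_j\big(z'+O(\varepsilon_j)\big)\in\mathcal Az.$$

List these two arcs for each successive $j$, and reparametrize them on $[0,1]$. The gaps between consecutive arcs are $O(\varepsilon_j)$, the ratios of consecutive speeds tend to zero, and $\{f_j\}$ is not Cauchy. So Lemma 3.1 applies. Clearly $0\in\mathcal A0$. □

**Theorem 3.2.** *Suppose that $\operatorname{ran}K$ is not closed. Then there are a bounded linear surjection $L:H\to\mathbb R^2$ and a sublinear function $h:\mathbb R^2\to[0,\infty)$ such that the conclusion of Lemma 3.1 holds for the solvable perturbation $\mathcal A=K+L^*\partial h\,L$.*

*Proof.* There are unit vectors $f\perp\ker K$ with $\|Kf\|$ arbitrarily small. Replacing $f$ by $KR(s)f$ for small $s$ and normalizing, we may take them in $D(K)\cap\operatorname{ran}K$. By (2.1) and orthogonalization, any finite orthonormal family in this subspace can be extended by a vector $f$ with $\|Kf\|$ as small as we wish.

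We first choose the planar data. Let $a_1,a_2,\dots$ be nonzero vectors in the open first quadrant with strictly increasing arguments. Put $\delta_j=2^{-j-3}\pi$. *Stage $j$* consists of the steps $k=(j,l)$ with $1\le l\le2^{j+2}$, and all steps are numbered lexicographically. Define $\xi_k\in\mathbb R^2$ by

$$\xi_k\cdot a_j=\sin l\delta_j,\qquad\xi_k\cdot a_{j+1}=-\cos l\delta_j.$$

Choose the lengths inductively so that $|a_i|\le2^{-i}$, and $|\xi_k\cdot a_i|\le2^{-i}$ for every step $k$ of a stage $j\le i-2$.

Let $\rho_k$ be the ray through $(\cos l\delta_j)a_j+(\sin l\delta_j)a_{j+1}$, and let $\rho_0$ be the ray through $a_1$. These rays turn counterclockwise. Within the quadrant, $\xi_k\cdot y$ is positive before $\rho_k$ and negative after it.

For orthonormal vectors $f_i=Kg_i\in D(K)$ and weights $\mu_k>0$, to be chosen, set

$$Lx=\sum_i\langle x,f_i\rangle a_i,\qquad h(y)=\sum_k\mu_k\max\{\xi_k\cdot y,0\}.$$

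Then $\|L\|\le1$. For $y$ strictly between $\rho_{k-1}$ and $\rho_k$, we have $\sum_{k'\ge k}\mu_{k'}\xi_{k'}\in\partial h(y)$.

For $k=(j,l)$, write $\delta=\delta_j$ and

$$u(\tau)=\cos\tau\,f_j+\sin\tau\,f_{j+1},\qquad c_k=\sum_{i<j}(\xi_k\cdot a_i)g_i.$$

Then

$$L^*\xi_k=Kc_k-u'(l\delta)+O(\delta).\tag{3.2}$$

Our $k$-th arc is

$$z_k(t)=u(\tau)-\mu_kc_k,\qquad\tau=(l-1)\delta+\delta^2+t(\delta-2\delta^2).$$

Note that $c_k$ depends only on $g_1,\dots,g_{j-1}$, and that $Lu(\tau)$ depends only on the planar data. We may therefore choose, in this order, the weights of stage 1, then $f_1$, the weights of stage 2, then $f_2$, and so on. We let the weights decrease so fast that $\mu_{k+1}/\mu_k\to0$, that $Lz_k(t)$ lies strictly between $\rho_{k-1}$ and $\rho_k$, and that

$$\mu_k\|c_k\|\le\delta^2,\qquad\sum_{k'>k}\mu_{k'}|\xi_{k'}|\le\mu_k\delta.$$

We choose $f_j$ with $\|Kf_j\|\le\mu_k\delta_j$ for all $k$ in stage $j$. By (3.2), the set $\mathcal Az_k(t)$ contains

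$$Ku(\tau)-\mu_kKc_k+\sum_{k'\ge k}\mu_{k'}L^*\xi_{k'}=-\mu_ku'(\tau)+O(\mu_k\delta).$$

Thus the inequalities of Lemma 3.1 hold with $\nu_k=\mu_k/(\delta-2\delta^2)$ and errors $O(\delta_j^2)$ in stage $j$. These errors are summable over all steps. Stage $j$ starts at $f_j+o(1)$, so the starting points are not Cauchy, and Lemma 3.1 applies. Finally, $0\in\mathcal A0$. □

## 4. Strong convergence without viscosity

Until the end of the proof of Theorem 4.2, $K$ satisfies (1.6) and $b\in H\setminus\{0\}$. Consider a solvable perturbation of rank one with $L=\langle b,\cdot\rangle$. Translate the weak limit of (1.1) or (1.2) to the origin. For (1.2), also replace $\mathcal A$ by $r\mathcal A$, which preserves (1.6). We may then assume that $r=1$ and

$$\mathcal Ax=Kx+g(\langle b,x\rangle)b,\qquad0\in g(0),\tag{4.1}$$

where $g$ is maximal monotone on $\mathbb R$.

The *transform* of a bounded sequence is denoted by the corresponding capital letter. For example, $X(s)=\sum_{n\ge1}(1-s)^{n-1}x_n$ for $0<s<1$. We treat (1.1) and (1.2) together by means of the following conditions.

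**Assumption 4.1.** The sequences $\{x_n\}_{n\ge0}\subset H$, $v_n\in\mathbb R$, $y_n=\langle b,x_n\rangle$, $\hat v_n\ge|v_n|$ and $\hat y_n\ge|y_n|$ are bounded, and:

(1) $x_n-x_{n-1}+Kx_n=v_nb$ for $n\ge1$;

(2) $\sum_{n\ge1}Q(x_n)<\infty$ and $\|x_n-x_{n-1}\|=O(n^{-1/2})$;

(3) $sX(s)\rightharpoonup0$ as $s\downarrow0$;

(4) for every $\varepsilon>0$ there is $c_\varepsilon$ such that $\hat V\hat Y-VY\le\varepsilon/s+c_\varepsilon(\hat V+\hat Y)$ on $(0,1)$.

**Lemma 4.1.** *Let $\mathcal A$ be given by (4.1).*

(i) *If $x_n=T_1^nx_0\rightharpoonup0$, then Assumption 4.1 holds with $\hat v_n=|v_n|$ and $\hat y_n=|y_n|$.*

(ii) *If $x_0\in D(\mathcal A)$ and the means of $z(t)=S(t)x_0$ converge weakly to $0$, then Assumption 4.1 holds for a sequence with $X(s)=\int_0^\infty e^{-st}z(t)\,dt$.*

*Proof.* We use the following inequality, which also underlies the stability multipliers of Zames and Falb [18]:

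$$\gamma y'\le\gamma y+\gamma'y',\qquad\forall\gamma\in g(y),\ \gamma'\in g(y').\tag{4.2}$$

Both terms on the right are nonnegative. If $\gamma,y'>0$, then $y'\le y$ or $\gamma\le\gamma'$, and either gives (4.2). The case $\gamma,y'<0$ is symmetric, and the other cases are trivial.

(i) Condition (1) holds with $-v_n\in g(y_n)$, and $v_n$ is bounded by (2.2). With $\Delta_n=-v_ny_n\ge0$, we have

$$\|x_{n-1}\|^2-\|x_n\|^2=\|x_n-x_{n-1}\|^2+2Q(x_n)+2\Delta_n.$$

Since $\|x_n-x_{n-1}\|$ is nonincreasing, this gives (2) and $\sum\Delta_n<\infty$. Condition (3) is clear. Next,

$$\hat V\hat Y-VY=2\sum_{k,l}(1-s)^{k+l-2}\max\{-v_ky_l,0\}.$$

By (4.2), the terms with $k,l>N$ contribute at most $4s^{-1}\sum_{k>N}\Delta_k$. For fixed $N$, the others contribute $O(\hat V+\hat Y)$. This proves (4).

(ii) Here $z'+Kz=v(t)b$, where $-v(t)\in g(y(t))$ and $y=\langle b,z\rangle$. Differentiating $\|z\|^2$ gives $\int_0^\infty(Q(z)-vy)\,dt<\infty$.

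For $n\ge1$, let $x_n,v_n,\hat v_n,\hat y_n$ be the integrals of $z,v,|v|,|y|$ against the probability density $\gamma_n(t)=t^{n-1}e^{-t}/(n-1)!$. Integration by parts gives (1). Condition (2) follows from Jensen's inequality, $\sum_n\gamma_n=1$ and $\int|\gamma_n'|=O(n^{-1/2})$.

Since $\sum_n(1-s)^{n-1}\gamma_n(t)=e^{-st}$, all the transforms are Laplace transforms. Hence (3) holds, and (4) follows as in (i), with integrals in place of sums. □

Next, define

$$w(\lambda)=R(\lambda)b,\qquad w^*(s)=R(s)^*b,\qquad G(\lambda)=\langle w(\lambda),b\rangle.$$

**Lemma 4.2.** *For $s>0$ we have $\|w(s)\|^2\le G(s)/s$ and $\|w^*(s)\|^2\le G(s)/s$. The functions $sG(s)$ and $s/G(s)$ are nondecreasing. For small $\lambda\in\Sigma$,*

$$\|w(\lambda)\|^2\lesssim G(|\lambda|)/|\lambda|,\qquad|G(\lambda)|+Q(w(\lambda))\lesssim G(|\lambda|).$$

*If $b\notin\operatorname{ran}K$, then $\|w(s)\|\to\infty$ as $s\downarrow0$.*

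*Proof.* Pairing $(\lambda+K)w=b$ with $w$ gives

$$\operatorname{Re}G(\lambda)=\operatorname{Re}\lambda\,\|w(\lambda)\|^2+Q(w(\lambda)).\tag{4.3}$$

This identity and its analogue for $K^*$ prove the first assertion. The resolvent identity gives

$$w(\lambda)=w(s)+(s-\lambda)R(\lambda)w(s),\qquad G(\lambda)=G(s)+(s-\lambda)\langle w(\lambda),w^*(s)\rangle.$$

Thus $|G'(s)|\le G(s)/s$, which is the asserted monotonicity. Taking $s=|\lambda|$ and using Lemma 2.3 and (4.3) gives the sector estimates. Finally, any weak limit $a$ of a sequence $w(s_j)$ with $s_j\to0$ satisfies $Ka=b$. □

Now we prove the main estimate. If $sX(s)$ does not tend to zero, then $G(\lambda)$ resembles a multiple of $\lambda$ or of $1/\lambda$ over a long range of scales. On that range we construct a test sequence which becomes small but remains correlated with $x_n$.

**Theorem 4.1.** *If $K$ satisfies (1.6) and Assumption 4.1 holds, then $sX(s)\to0$ strongly as $s\downarrow0$.*

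*Proof.* The function $E(s)=\|sX(s)\|^2$ is bounded and continuous.

*Step 1. Basic identities.* By (1),

$$(s+K)X=x_0+Vb,\qquad\text{that is,}\qquad X=R(s)x_0+Vw.\tag{4.4}$$

If $\sum Q(z_n)<\infty$, then $sQ(Z(s))\to0$ by the Cauchy–Schwarz inequality, and $\int_0^1Q(Z(s))\,ds<\infty$ by Hilbert's inequality. This applies to $x_n$. It also applies to $x_n-J^nx_0$, whose transform is $Vw$, because $2\sum Q(J^nx_0)\le\|x_0\|^2$. Pairing (4.4) with $sX$ and using (3), we obtain

$$E=sVY+o(1),\qquad\int_0^1V^2Q(w)\,ds<\infty.\tag{4.5}$$

If $P_0b\ne0$, then $sw(s)\to P_0b$. If $b=Ka$, then $w(s)\to a-P_0a\ne0$. In either case $w/\|w\|$ converges strongly. By (4.4), the family $sX(s)$ is then relatively compact, and (3) finishes the proof.

We may therefore assume that $P_0b=0$ and $b\notin\operatorname{ran}K$. Then $P_0x_0=0$ by (3) and (4.4), so $sVw=sX+o(1)$. Using (4.3) and Lemma 4.2, we get

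$$sG\to0,\qquad s/G\to0,\qquad E=sGV^2+o(1).\tag{4.6}$$

*Step 2. Persistent sequences.* Call a sequence $s_j\to0$ *persistent* if $\liminf E(s_j)>0$. Suppose, for a contradiction, that one exists.

Along a persistent sequence, (4.5) and (4.6) give $Y\sim GV$ and $|V|,|Y|\to\infty$. Dividing (4) by $\hat V\hat Y\ge VY\gtrsim1/s$ shows that $VY\sim\hat V\hat Y$. Hence, along every persistent sequence,

$$|V|\sim\hat V,\qquad|Y|\sim\hat Y,\qquad E\sim sG\,\hat V^2\sim(s/G)\,\hat Y^2.\tag{4.7}$$

The functions $\hat V,\hat Y$ are nonincreasing. By (4) and (4.5), it follows that $\{t_js_j\}$ is persistent whenever $\{s_j\}$ is, provided that $t_j\le1$ and $\inf t_j>0$.

*Step 3. Local form of $G$.* We claim that every persistent sequence has a subsequence along which

$$\frac{G(s_j\lambda)}{G(s_j)}\to\alpha\lambda+\frac\beta\lambda\quad\text{locally uniformly on }\Sigma,\qquad\alpha,\beta\ge0,\quad\alpha+\beta=1.\tag{4.8}$$

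By Lemma 4.2, these quotients are $O(|\lambda|+1/|\lambda|)$, so a subsequence converges to a holomorphic function $G_\infty$.

Regard $F_j(\lambda)=w(s_j\lambda)/G(s_j)^{1/2}$ as taking values in the Hilbert space defined by the seminorm $Q^{1/2}$. These functions are holomorphic and locally uniformly bounded. By Step 2, $|V(ts_j)|\ge(1-o(1))|V(s_j)|$ uniformly for $t\in[1/2,1]$. Thus (4.5) and (4.6) give

$$\int_{1/2}^1Q(F_j(t))\,dt\to0.$$

Apply Montel's theorem and the identity theorem to the inner products of $F_j$ with arbitrary unit vectors depending on $j$. This yields $Q(F_j(\lambda))\to0$ for every $\lambda\in\Sigma$.

By (4.3), $\operatorname{Re}G_\infty$ vanishes on $i\mathbb R\setminus\{0\}$. So $G_\infty$ extends by reflection to $\mathbb C\setminus\{0\}$, and its growth allows only the powers $\lambda^{-1},1,\lambda$. The coefficients are real, the constant term vanishes, and $G_\infty\ge0$ on $(0,\infty)$. This proves (4.8).

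In particular, $\kappa(s)=sG'(s)/G(s)$ satisfies

$$\kappa(ts_j)\to\frac{\alpha t^2-\beta}{\alpha t^2+\beta}\quad\text{locally uniformly in }t>0.\tag{4.9}$$

*Step 4. A long range of scales.* We distinguish two cases.

*Case I: $\kappa\to1$ along every persistent sequence.* Fix any persistent $\{s_j\}$, and put $\Phi=1/G$ and $(u_n,u_n')=(y_n,v_n)$.

*Case II: otherwise.* Then (4.8) holds with $\beta>0$ for some persistent sequence. For each $t\in(0,1)$, (4.7) gives

$$\liminf_jE(ts_j)\ge(\alpha t^2+\beta)\liminf_jE(s_j).$$

By (4.9) and a diagonal argument with $t\downarrow0$, there is a persistent sequence along which $\kappa\to-1$. Call it $\{s_j\}$, and put $\Phi=G$ and $(u_n,u_n')=(v_n,y_n)$.

In both cases, $\hat u_n$ and $\hat u_n'$ denote the corresponding majorants, and we may assume that $E(s_j)\to E_0>0$. The function $\Gamma(s)=s\Phi(s)$ is nondecreasing and tends to zero as $s\downarrow0$. By (4.7), $E\sim\Gamma\hat U^2$ along persistent sequences.

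Fix $\theta\in(0,1)$. Put $\Gamma_j=\Gamma(s_j)$, and choose $\sigma_j<s_j$ with $\Gamma(\sigma_j)=\theta\Gamma_j$.

Every sequence $t_j\in[\sigma_j,s_j]$ is persistent. Otherwise, by continuity, we could choose $t_j$ in this interval with $E(t_j)=\theta E_0/2$ along a subsequence. These points would form a persistent sequence, and

$$E(t_j)\sim\Gamma(t_j)\hat U(t_j)^2\ge\theta\Gamma_j\hat U(s_j)^2\to\theta E_0,$$

a contradiction.

Thus $\kappa\to1$ uniformly on $[\sigma_j,s_j]$ in Case I. In Case II, $\kappa\to-1$ uniformly there. If not, then for some $\varepsilon\in(0,1)$ and infinitely many $j$ there is a largest $t_j\in[\sigma_j,s_j]$ with $\kappa(t_j)=-1+\varepsilon$. Formula (4.9) at $s_j$ gives $s_j/t_j\to\infty$. The same formula at $t_j$ has $\alpha\beta>0$, and gives $\lim\kappa(2t_j)>-1+\varepsilon$. This contradicts the maximality of $t_j$.

By (4.8), in both cases and for every choice of $t_j\in[\sigma_j,s_j]$,

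$$\Phi(t_j\lambda)/\Phi(t_j)\to1/\lambda\quad\text{locally uniformly on }\Sigma.\tag{4.10}$$

In particular, $\Gamma(ts_j)\sim\Gamma_j$ for fixed $t>0$, and so $s_j/\sigma_j\to\infty$.

*Step 5. The test sequence.* Fix $\vartheta\in(\pi/2,\vartheta_0)$ and a large number $\ell$. From now on, $j$ is large in terms of $\theta$ and $\ell$. The implied constants and $c>0$ do not depend on $j,n,\theta,\ell$.

By (4.10), $\lambda\Phi(\lambda)/\Gamma(|\lambda|)\to1$ uniformly on the region

$$\sigma_j\le|\lambda|\le\ell s_j,\qquad|\arg\lambda|\le\vartheta.$$

Put $W=w/G$ in Case I and $W=w$ in Case II. On this region $W$ is holomorphic, and $\|W(\lambda)\|\lesssim\Gamma(|\lambda|)^{1/2}/|\lambda|$. Integrating within the region from $\ell s_je^{-i\vartheta}$ to $\ell s_je^{i\vartheta}$, define

$$(\zeta_n,\ p_n,\ e_n)=\frac1{2\pi i}\int(1-\lambda)^{-n}\big(W(\lambda),\ \Phi(\lambda),\ 1\big)\,d\lambda.$$

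These quantities are real by conjugation symmetry, and

$$\zeta_n-\zeta_{n-1}+K\zeta_n=\nu_nb,\qquad(\nu_n,\langle b,\zeta_n\rangle)=\begin{cases}(p_n,e_n)&\text{in Case I},\\(e_n,p_n)&\text{in Case II}.\end{cases}\tag{4.11}$$

Let $N=\lceil1/s_j\rceil$, $N'=\lfloor1/\sigma_j\rfloor$ and $N\le n\le N'$. Use the path formed by the two rays $\arg\lambda=\pm\vartheta$ and the arc $|\lambda|=1/n$. On it, $|1-\lambda|^{-n}\lesssim e^{-cn|\lambda|}$. Also $\Gamma(|\lambda|)\le(n|\lambda|)^2\Gamma(1/n)$ by Lemma 4.2. Hence

$$\|\zeta_n\|+n\|\zeta_n-\zeta_{n-1}\|\lesssim\Gamma(1/n)^{1/2},\qquad|e_n|\lesssim s_je^{-c\ell s_jn},\tag{4.12}$$

where the second estimate comes from the explicit antiderivative.

Substitute $\lambda=\mu/n$ in the integral for $p_n$. Then (4.10), dominated convergence and Hankel's formula $\frac1{2\pi i}\int e^\mu\mu^{-1}d\mu=1$ give

$$p_n/\Gamma(1/n)=1+O(e^{-c\ell})+o(1),$$

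uniformly in $n$. For large $\ell$, therefore,

$$\tfrac12\Gamma(1/n)\le p_n\le2\Gamma(1/n).\tag{4.13}$$

Pairing (4.11) with $\zeta_n$ and using (4.12) and (4.13), we find

$$Q(\zeta_n)\lesssim s_j\Gamma_j,\qquad\sum_{N<n\le N'}Q(\zeta_n)\le\tfrac12\|\zeta_N\|^2+\sum_{N<n\le N'}|p_ne_n|\lesssim\Gamma_j.\tag{4.14}$$

*Step 6. The contradiction.* Put $P=N'-N$ and $z_k=\zeta_{N+k}$. By (1) and (4.11),

$$\begin{aligned}\sum_{k=1}^Pu_kp_{N+k}={}&\langle x_P,z_P\rangle-\langle x_0,z_0\rangle-\sum_{k=1}^Pu_k'e_{N+k}\\&+2\sum_{k=1}^PQ(x_k,z_k)+\sum_{k=1}^P\langle x_k-x_{k-1},z_k-z_{k-1}\rangle.\end{aligned}\tag{4.15}$$

We estimate the five terms on the right.

- The first is $O((\theta\Gamma_j)^{1/2})$ by (4.12).
- By (4.11) and (4.6), $\|Kz_0\|\lesssim s_j+\Gamma_j=o(\Gamma_j^{1/2})$. Since $x_0\in\overline{\operatorname{ran}K^*}$ and $\|z_0\|\lesssim\Gamma_j^{1/2}$, the second is $o(\Gamma_j^{1/2})$.
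- By (4.7), the transform of $\hat u_n'$ at $s_j$ is $O(\Gamma_j^{1/2}/s_j)$. By (4.12), the third is $O(e^{-c\ell}\Gamma_j^{1/2})$ for large $\ell$.
- Split the fourth at a fixed index. The two estimates in (4.14), with $\sum Q(x_k)<\infty$ and the Cauchy–Schwarz inequality, show that it is $o(\Gamma_j^{1/2})$.
- The fifth is $O\big(\Gamma_j^{1/2}\sum_kk^{-1/2}(N+k)^{-1}\big)=o(\Gamma_j^{1/2})$.

It remains to bound the left side from below. Replacing $u$ by $-u$ does not change its modulus, so we may assume that $U(\sigma_j)>0$. By (4.7),

$$\sum_{k\le P}(\hat u_k-u_k)\lesssim\hat U(\sigma_j)-U(\sigma_j)=o(\Gamma_j^{-1/2}).$$

Since $1-s\le(1-s/2)^2$, we also have

$$\sum_{k\le\ell N}\hat u_k\ge\hat U(s_j)-O(e^{-\ell/2})\hat U(s_j/2)\ge\big(E_0^{1/2}-O(e^{-\ell/2})-o(1)\big)\Gamma_j^{-1/2}.$$

For large $j$ we have $\ell N\le P$. By (4.13), $0\le p_{N+k}\le2\Gamma_j$ for all $k\le P$, and $p_{N+k}\ge(\frac12-o(1))\Gamma_j$ for $k\le\ell N$. Dividing (4.15) by $\Gamma_j^{1/2}$ and letting $j\to\infty$, we obtain

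$$E_0^{1/2}\lesssim\theta^{1/2}+e^{-c\ell}.$$

Since $\theta$ can be arbitrarily small and $\ell$ arbitrarily large, this contradicts $E_0>0$. □

**Theorem 4.2.** *If $K$ satisfies (1.6), then (1.1) and (1.2) converge strongly for every solvable perturbation of rank one.*

*Proof.* We use the normalization (4.1).

*The means.* Let $z$ be as in Lemma 4.1(ii). The functions $\psi\in L^1(0,\infty)$ for which $\int_0^\infty\psi(\tau)z(t\tau)\,d\tau\to0$ as $t\to\infty$ form a closed subspace. By Theorem 4.1, it contains $e^{-k\tau}$ for $k=1,2,\dots$. These functions span a dense subspace, so we may take for $\psi$ the indicator of $[0,1]$. Thus the means tend to zero.

*The iterates.* Let $x_n=T_1^nx_0\rightharpoonup0$. Since $\|x_n\|$ is nonincreasing, it suffices to find a subsequence tending to zero.

We have $y_n\to0$, and $v_n\to0$ by (2.2). Theorem 4.1, (4.5) and condition (4) therefore give $s\hat V\hat Y\to0$. Put

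$$a=\frac2N\Big(1+\sum_{k\le N}|v_k|\Big),\qquad d=1+\sum_{k\le N}|y_k|.$$

Taking $s=1/N$ shows that $ad\to0$ as $N\to\infty$.

Choose $n\in\{0,\dots,N\}$ maximizing $an-\sum_{k\le n}|v_k|$, and set $v_k=0$ for $k\le0$. Comparison with $N$ and with smaller indices gives

$$n\ge N/2,\qquad\sum_{0\le k<l}|v_{n-k}|\le al\quad\text{for all }l\ge1.\tag{4.16}$$

By (1),

$$x_n=J^nx_0+\sum_{k\ge0}v_{n-k}J^{k+1}b.$$

If $b=Kb_0$, then $Jb=(I-J)b_0$ and $P_0x_0=0$. In this case (2.3) gives $x_n\to0$ along the chosen indices.

Suppose now that $b\notin\operatorname{ran}K$. Then $\Lambda(s)=(G(s)/s)^{1/2}\to\infty$ as $s\downarrow0$. For large $N$, choose $s=s(N)\to0$ with $\Lambda(s)^2=d/a$. Then

$$a\Lambda=d/\Lambda=(ad)^{1/2}\to0.\tag{4.17}$$

For any sequence $c_k$, write $\bar c_k=s\sum_{i=1}^k(1-s)^{k-i}c_i$, with $\bar c_k=0$ for $k\le0$. We estimate $\bar x_n$ and $x_n-\bar x_n$ separately.

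First, (1) gives

$$\bar x_k-\bar x_{k-1}+K\bar x_k=\bar v_kb+s(1-s)^{k-1}x_0.\tag{4.18}$$

Pair this with $w^*(s)$, and use $K^*w^*=b-sw^*$ and $\|\bar x_k-\bar x_{k-1}\|\lesssim s$. For $k\le N$ we obtain

$$|\bar v_k|\,G(s)\lesssim|\bar y_k|+s\Lambda\le sd+s\Lambda,$$

so that $|\bar v_k|\lesssim1/\Lambda$. Pairing (4.18) with $\bar x_k$ and summing now yields

$$\tfrac12\|\bar x_n\|^2\le O(d/\Lambda)+s\sum_{i\ge1}(1-s)^{i-1}|\langle x_0,x_i\rangle|\to0.$$

Next, the contribution of $x_0$ to $x_n-\bar x_n$ is $(1-s)^nP_0x_0+o(1)$. If $P_0b=0$, then $P_0x_0=0$. Otherwise $\Lambda\ge\|P_0b\|/s$, so $sn\ge\|P_0b\|/(a\Lambda)\to\infty$. In either case this contribution tends to zero.

For the remaining part, we use the identities

$$Jb=(I-J)w(s)+sJw(s),\qquad s(v_k-\bar v_k)=(1-s)(\bar v_k-\bar v_{k-1}).$$

After summation by parts, they show that this part equals

$$(I-J)\sum_{k\ge0}(v_{n-k}-\bar v_{n-k})J^kw+(1-s)\Big(\bar v_nI-(I-J)\sum_{k\ge0}\bar v_{n-k-1}J^k\Big)Jw.\tag{4.19}$$

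When $\sum_{k<l}|\bar v_{n-k}|$ is estimated by the triangle inequality, $|v_{n-i}|$ receives a weight at most

$$\min\{1,ls\}\,(1-s)^{\max\{i-l+1,0\}}.$$

These bounds are nonincreasing in $i$ and have sum at most $2l$. By (4.16), $\sum_{k<l}|\bar v_{n-k}|\le2al$. Hence (2.3) bounds the norm of (4.19) by $O(a\|w(s)\|)=O(a\Lambda)$, which tends to zero by (4.17). Thus $x_n\to0$ along the chosen indices. □

*Proof of Theorem 1.1.* If (c) fails, then Theorem 3.1 or Theorem 3.2 shows that both (a) and (b) fail. For $m>2$, we append to $L$ further independent functionals on which $h$ does not depend. If (c) holds and $m=1$, Theorem 4.2 gives (a) and (b).

It remains to treat closed range. Let $z$ run through the iterates (1.2), or through the means (1.1) with $x\in D(\mathcal A)$ along a sequence of times tending to infinity. In both cases, $Kz+q+L^*\mu\to0$ for suitable $\mu\in\mathbb R^m$. These $\mu$ are bounded by (2.2), so the vectors $Kz$ form a relatively compact set. Since the range is closed, the same is true of the vectors $(I-P_0)z$.

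The vectors $P_0z$ are bounded and lie in the finite-dimensional affine space $P_0x+P_0(\mathbb Rq+\operatorname{ran}L^*)$. Hence the weak convergence in Lemma 2.1 is strong. □

**Example 4.1.** (i) Every self-adjoint $K\ge0$ satisfies (1.6). Thus $K=-\Delta$ on $L^2(\mathbb R^d)$ retains strong convergence under all solvable perturbations of rank one. Its range is not closed, so some perturbation of rank two destroys it.

(ii) A skew-adjoint $K$ satisfies (1.6) exactly when its range is closed. For $K=d/dx$ on $L^2(\mathbb R)$, a single linear inequality can destroy strong convergence.

(iii) The compact operator $\bigoplus_{j\ge1}j^{-1}\begin{pmatrix}0&-1\\1&1\end{pmatrix}$ satisfies (1.6), because the displayed matrix has no eigenvalue on the imaginary axis. So Theorem 4.2 applies, although $K$ is injective and $Q$ vanishes on an infinite-dimensional subspace.

We close with the consequence for GMEP(1.3). For the data (1.5), let $\mathcal A$ be (1.4) with $M=\partial h+N_{C_0}$. Take the scheme of [11] with the trivial semigroup, a constant parameter $r$, the contraction $f=0$ and $B=I$. It reads

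$$x^0\in C,\qquad x^{n+1}=P_C\big[(1-\alpha_n)T_r^2x^n\big].\tag{4.20}$$

**Corollary 4.1.** *Let $K$ be a bounded linear monotone operator on $H$, let $m\ge1$ and let $r>0$.*

(i) *If condition* (c) *of Theorem 1.1 holds, then for every solvable GMEP with data (1.5), the scheme (4.20) with $\alpha_n\equiv0$ converges strongly to a solution.*

(ii) *If* (c) *fails, then there are such a problem and a point $x^0\in C$ for which (4.20), with $\alpha_n\in[0,1)$, converges strongly if and only if $\sum\alpha_n=\infty$.*

*Proof.* Since $L$ is onto, the subdifferential chain rule shows that the solutions are the zeros of $\mathcal A$. Part (i) follows from Theorem 1.1.

In the examples of Section 3, $C$ is a cone and $T_r$ is positively homogeneous. Hence

$$x^n=\prod_{i<n}(1-\alpha_i)\,T_r^{2n}x^0.$$

Take for $x^0$ the point given by Lemma 3.1. Then $\{T_r^{2n}x^0\}$ is bounded, and by Lemma 2.1 it does not converge strongly. So $\{x^n\}$ converges strongly exactly when the product tends to zero, that is, when $\sum\alpha_n=\infty$. □

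## References

[1] J.-B. Baillon, *Quelques propriétés de convergence asymptotique pour les semi-groupes de contractions impaires*, C. R. Acad. Sci. Paris Sér. A **283** (1976), 75–78.

[2] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal. **28** (1978), 369–376.

[3] J.-B. Baillon and H. Brezis, *Une remarque sur le comportement asymptotique des semigroupes non linéaires*, Houston J. Math. **2** (1976), 5–7.

[4] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026.

[5] H. H. Bauschke and T. T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829, 2026.

[6] J. M. Borwein, B. Sims, and M. K. Tam, *Norm convergence of realistic projection and reflection methods*, Optimization **64** (2015), 161–178.

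[7] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[8] H. Brezis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329–345.

[9] M. N. Bùi, H. Luo, and X. Wang, *The Douglas–Rachford algorithm for normal cones converges only weakly*, arXiv:2610.26147, 2026.

[10] C. M. Dafermos and M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups*, J. Funct. Anal. **13** (1973), 97–106.

[11] B. Djafari-Rouhani, M. Farid, and K. R. Kazmi, *Common solution to generalized mixed equilibrium problem and fixed point problem for a nonexpansive semigroup in Hilbert space*, J. Korean Math. Soc. **53** (2016), no. 1, 89–114.

[12] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[13] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

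[14] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[15] I. Lasiecka and T. I. Seidman, *Strong stability of elastic control systems with dissipative saturating feedback*, Systems Control Lett. **48** (2003), 243–252.

[16] C. Le Merdy, *$H^\infty$ functional calculus and square function estimates for Ritt operators*, Rev. Mat. Iberoam. **30** (2014), 1149–1190.

[17] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[18] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968), 89–108.
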